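\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\tr}{{\mathsf T}}
\newcommand{\F}{{\mathrm F}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\title{\bfseries Fixed-Order Identification of Multivariable Linear Systems from Multiple Trajectories at a Uniform $N^{-1/2}$ Rate Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the computational cost of identifying a state-space model of prescribed order $n$ from $N$ independent trajectories. With white Gaussian inputs and measurement noise, least squares estimates the Markov parameters at the rate $N^{-1/2}$, with a constant that depends only on the dimensions and the trajectory length. Exhaustive search attains the same rate with a model of order $n$. We prove that, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm does so when the numbers of inputs and outputs may grow. For a small absolute constant $c>0$, even the rate $N^{-1/2+c}$ cannot be guaranteed uniformly over systems. This holds with any polynomial prefactor, with $n+n^{1-\delta}$ states for any fixed $\delta\in(0,1)$, and for strictly stable systems whose matrices have norm at most one. We also show that $5n$ states suffice to attain the rate $N^{-1/2}$ in polynomial time, for even trajectory lengths and any spectral radius. The lower bound rests on a reduction in which slowly decaying modes make fully observed Markov parameters behave like missing entries of a matrix.
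\end{abstract}

\section{Introduction}

Much of the non-asymptotic theory of system identification concerns the linear time-invariant (LTI) model
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+Du_t+D_vv_t,
\end{equation}
with $n$ hidden states, $m$ inputs and $p$ outputs. The standard method has two stages. Ordinary least squares (OLS) estimates finitely many Markov parameters $CA^tB$, and the Ho--Kalman algorithm~\cite{ho} converts them into a model with $n$ states. The first stage has been analyzed for one trajectory~\cite{oymak,sarkar,simchowitz,lee} and for many~\cite{tu,sun,zheng}. In particular, Zheng and Li~\cite{zheng} showed that $N$ trajectories give error $\mathcal O(N^{-1/2})$ for stable and unstable systems alike. Without process noise, their constant does not depend on $A$, $B$ or $C$.

The second stage is less well understood. The usual Ho--Kalman bounds require the estimation error to lie below the $n$th singular value of a Hankel matrix~\cite{oymak,zheng}, and this value can be superpolynomially small~\cite{sunlimo}. The polynomial-time learner of~\cite{bakshi} likewise assumes quantitative observability and controllability. Such conditions are statistically necessary for recovering state-space parameters~\cite{tsiamis,bakshi,sunlimo}. They are not statistically necessary for reproducing input/output behavior, since a nearly closest order-$n$ model to the OLS estimate loses only a constant factor. If the impulse response dies out within a trajectory, balanced truncation is an efficient substitute for this search. However, a main attraction of multiple trajectories is that the response need not die out. We ask whether the second stage can then be made efficient and free of condition numbers.

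The underlying optimization problem is block Hankel low-rank approximation, which is usually treated by local methods or convex relaxation~\cite{gillard}. Kapralov, Musco and Sheth~\cite{kapralov} give algorithms with guarantees for positive semidefinite Hankel matrices, and record efficient computation of the fixed-rank optimum as open. Hardness is known for low-rank completion~\cite{peeters,hardt}, but there some entries are unobserved. The closest analogue of our result is in sparse regression, where Zhang, Wainwright and Jordan~\cite{zhang} showed that efficient sparse estimators cannot avoid a condition number of a worst-case design. We know of no comparable lower bound in the literature for LTI systems driven by white Gaussian inputs.

\textbf{Contributions:} First, assuming $\mathsf{NP}\ne\mathsf{RP}$, we answer the question negatively for systems with many inputs and outputs (Theorem~\ref{thm:main}). Every efficient estimator with at most $n+n^{1-\delta}$ states loses a fixed power of $N$ in its worst-case rate. This follows from a deterministic hardness theorem for noisy realization (Theorem~\ref{thm:gap}). Second, for even trajectory lengths we give an efficient realization algorithm with $5n$ states that preserves the OLS rate up to a polynomial factor (Theorem~\ref{thm:five}). Table~\ref{tab} summarizes the comparison.

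We use several ideas from elsewhere. The Fourier transform turns exponential sums into rational functions~\cite{espira}, and Loewner matrices certify their order~\cite{mayo}. Invariant subspaces can encode hard problems, as in quiver Grassmannians~\cite{reineke}, and property~(T) controls almost invariant subspaces~\cite{lubotzky}. The passage from hardness of fitting to hardness of learning follows~\cite{pitt}. The upper bound uses the maximal-volume principle~\cite{goreinov}. The main new ingredient is the construction~\eqref{eq:g} and its analysis.

\textbf{Organization:} Section~\ref{sec:problem} defines the problem. Section~\ref{sec:results} states the results and derives the lower bounds from three propositions. Section~\ref{sec:conclusion} concludes. The appendices contain the remaining proofs.

\textbf{Notation:} We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\sigma_i$ for the $i$th largest singular value, taken to be zero beyond the rank. For a matrix sequence, $\|g\|_\F^2=\sum_t\|g_t\|_\F^2$. Constants in $\mathcal O(\cdot)$ are absolute from now on.

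\begin{table}[t]
\centering\small
\caption{Error in the Markov parameters for the experiment of Section~\ref{sec:problem}, up to factors polynomial in $n,m,p,T$.}\label{tab}
\begin{tabular}{lllll}
\toprule
Method & States & Condition & Efficient & Rate\\
\midrule
OLS \cite{zheng} & $T\min\{m,p\}$ & none & yes & $N^{-1/2}$\\
OLS, exhaustive search & $n$ & none & no & $N^{-1/2}$\\
OLS, Ho--Kalman \cite{oymak,zheng} & $n$ & well-conditioned & yes & $N^{-1/2}$, not uniform\\
OLS, balanced truncation & $n$ & Remark~\ref{rem:long} & yes & $N^{-1/2}$\\
Theorem~\ref{thm:five} & $5n$ & $T$ even & yes & $N^{-1/2}$\\
Any (Theorem~\ref{thm:main}) & $n+n^{1-\delta}$ & $\mathsf{NP}\neq\mathsf{RP}$ & yes & worse than $N^{-1/2+c}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Statement}\label{sec:problem}

\subsection{Data from multiple rollouts}

For the lower bound we use the most benign case of~\eqref{eq:sys}: $x_0=0$, $D=0$, $D_v=I$, no process noise, and independent standard Gaussian vectors $u_t$ and $v_t$. We call this the \emph{standard experiment}. The data are the pairs $(u_t,y_t)$, $0\le t<T$, from $N$ independent rollouts. Put $L=T-1$ and let
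\[
g(A,B,C)=(CB,\,CAB,\,\dots,\,CA^{L-1}B)
\]
be the Markov parameters that the experiment sees. By~\cite[Theorem 3.1]{zheng}, if $N\ge 8mT+4(m+p+4)\log(30T)$, then with probability at least $0.9$ the OLS estimate satisfies
\begin{equation}\label{eq:ols}
\|\hat g-g(A,B,C)\|_\F\le 8\sqrt{2pT(T+1)(m+p)\log(270T)/N}.
\end{equation}

\subsection{Identification with a prescribed order}

Let $\Sigma_n$ be the set of sequences $g(A,B,C)$ generated by real systems with at most $n$ states. An estimator receives $n$ and the data and returns a model $(\hat A,\hat B,\hat C)$. Its error is
\[
\|g(\hat A,\hat B,\hat C)-g(A,B,C)\|_\F .
\]
It is \emph{efficient} if it is a randomized algorithm running in time polynomial in $n,m,p,T,N$. The data are supplied to polynomially many bits, and the output is rational. The returned model need not be stable or have small norm.

Any point of $\Sigma_n$ that is at most twice as far from $\hat g$ as the true sequence has error at most three times the bound in~\eqref{eq:ols}. Thus the order constraint is no statistical obstacle.

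\begin{remark}[Rollouts that outlast the transient]\label{rem:long}
Suppose $\|B\|,\|C\|\le1$ and $\|A\|^{L}\le N^{-1/2}\le 1/2$. Extend $\hat g$ by zeros. This system has at most $pL$ nonzero Hankel singular values, and all but $n$ of them are at most $\sqrt L\|\hat g-g(A,B,C)\|_\F+2LN^{-1/2}$. The $\mathcal H_\infty$ error of balanced truncation is at most twice the sum of the discarded values~\cite{glover,hinrichsen}. In this regime, therefore, classical methods efficiently attain the rate $N^{-1/2}$ with $n$ states.
\end{remark}

\section{Results on Fixed-Order Identification}\label{sec:results}

\subsection{Lower and upper bounds}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Fix $a>0$ and $\delta\in(0,1)$. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient estimator for the standard experiment has this guarantee: for all $n,m,p,T,N$ and every controllable and observable system of order $n$ with
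\[
\|B\|\le1,\qquad\|C\|\le1,\qquad\|A\|^{T-1}\le N^{-c},
\]
it returns, with probability at least $2/3$, a model with at most $n+n^{1-\delta}$ states and error at most
\[
(nmpT)^a\,N^{-1/2+c}.
\]
The same holds if the guarantee is required only for $T\ge n^b$, for any fixed $b$, or only for $T\le K\log n$, for a suitable $K=K(a,\delta)$.
\end{theorem}

The reduction starts from the following promise problem. A set of vertices in a directed graph is \emph{closed} if no arc leaves it. An instance of \textsc{Closed Set} is a directed graph on $s$ vertices, partitioned into $j<s$ nonempty groups. In a \emph{yes} instance, some closed set contains exactly one vertex of each group. In a \emph{no} instance, no closed set has size $j$. Distinguishing the two is NP-hard (Lemma~\ref{lem:closed}).

\begin{theorem}[Noisy realization]\label{thm:gap}
There are absolute constants $K_*>0$ and $c_*\in(0,1)$ such that, for each $\delta\in(0,1)$, there are a constant $K_\delta$ and a deterministic algorithm with the following property. Given an instance of \textsc{Closed Set} and integers $k,L$ with
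\[
K_\delta\log(sL)\le k\le L/200,
\]
it computes, in time polynomial in $s$ and $L$, integers $s\le n,m\le(sk)^{K_\delta}$ and a sequence $g^\circ$ of $L$ rational $m\times m$ matrices. With $\varepsilon=2^{-K_*k}$:
\begin{enumerate}
\item For a yes instance, some real controllable and observable system of order $n$ satisfies $\|B\|,\|C\|\le1$, $\|A\|^L\le3\varepsilon^{c_*}$ and $\|g^\circ-g(A,B,C)\|_\F\le\varepsilon$.
\item For a no instance, every system with at most $n+n^{1-\delta}$ states has $\|g^\circ-g(A,B,C)\|_\F>\varepsilon^{1-c_*}$.
\end{enumerate}
\end{theorem}

Taking $L=200k$ shows that the distance to $\Sigma_n$ is NP-hard to approximate within a factor $2^{c'L}$, for an absolute $c'>0$. A constant-factor increase in the order removes the difficulty.

\begin{theorem}[Realization with $5n$ states]\label{thm:five}
Let $g$ be a sequence of $L=2d-1$ rational $p\times m$ matrices, and let $\mathcal H=(g_{i+j})_{0\le i,j<d}$. Let $n\ge1$, and let $\eta>0$ be rational with $\eta\ge\sigma_{n+1}(\mathcal H)$. A randomized polynomial-time algorithm returns, with probability at least $1/3$, a real model with at most $5n$ states such that
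\[
\|g-g(\hat A,\hat B,\hat C)\|_\F\le\mathcal O\big(nd^{5/2}(m+p)^3\eta\big).
\]
\end{theorem}

We make several observations on these results.

\begin{itemize}
\item \textit{Number of states.} If $\hat g$ estimates the Markov parameters $g$ of an order-$n$ system, its Hankel matrix has $\sigma_{n+1}\le\sqrt d\,\|\hat g-g\|_\F$. We may apply Theorem~\ref{thm:five} with $\eta$ within $1/N$ of this singular value, repeat, and keep the best fit. For even $T$, any $N^{-1/2}$ bound for $\hat g$ then carries over to a model with $5n$ states, up to a polynomial factor. This includes the bounds of~\cite{zheng} with process noise and unstable dynamics.

\item \textit{Length of the rollouts.} For contractive systems, the condition $L\log(1/\|A\|)\ge\frac12\log N$ suffices for efficient identification with $n$ states, by Remark~\ref{rem:long}. By Theorem~\ref{thm:main}, the same condition with $c$ in place of $\frac12$ does not. Nor does the classical requirement $T\ge2n+1$.

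\item \textit{Uniform versus pointwise rates.} For each fixed minimal system and $T\ge 2n+1$, Ho--Kalman eventually converges at the rate $N^{-1/2}$~\cite[Corollary 3.1]{zheng}. Theorem~\ref{thm:main} shows that no efficient method can make both the constant and the required $N$ polynomial in the dimensions, even for the error in the Markov parameters.
\end{itemize}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:gap}}\label{sec:proof}

We first reduce to matrix completion with a bounded number of unknown blocks. The bound on their number is what makes $c$ an absolute constant. The unknown entries must be allowed to be arbitrarily large.

\begin{proposition}\label{prop:completion}
There is an absolute integer $K_0$ with the following property. Take an instance of \textsc{Closed Set} and a prime $\ell$ with $q:=\ell^2+\ell+1\ge s^{K_0}$. Put
\[
\nu=sq,\qquad m=31\nu,\qquad r=11\nu,\qquad\kappa=\lfloor qs^{-K_0}\rfloor .
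\]
In time polynomial in $m$ one can construct
\[
W(Z)=X+\sum_{e=0}^{10}U_eZ_eV_e,\qquad Z_e\in\mathbb C^{\nu\times\nu},
\]
where $X$ is an integer $m\times m$ matrix with entries bounded by $s^3$, the $U_e$ consist of disjoint sets of $\nu$ columns of $I_m$, and the $V_e$ consist of disjoint sets of $\nu$ rows of $I_m$. For a yes instance, $W(Z)$ has rank $r$ for some $Z$ with entries in $\{0,\pm1\}$. For a no instance, $\sigma_{r+\kappa+1}(W(Z))\ge m^{-K_0}$ for every complex $Z$.
\end{proposition}

Next we give each unknown block its own band of frequencies. Let $L\ge200k$, and call the points $z_i=\exp(2\pi\sqrt{-1}\,i/L)$ \emph{nodes}. Define
\[
\mathcal Y_e=\{z_i:3ke<|i|\le3k(e+1)\},\qquad \lambda=1-k/L,\qquad\beta=2^{K_1k},\qquad\Lambda=\beta^5,
\]
where $K_1\ge3$ is an absolute integer fixed in Appendix~\ref{app:sound}. Each $\mathcal Y_e$ has $6k$ elements and is closed under conjugation. The real sequence to be realized and the target order are
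\begin{equation}\label{eq:g}
g_t=\lambda^tX+\Lambda\sum_{e=0}^{10}\sum_{\zeta\in\mathcal Y_e}\zeta^t\,U_eV_e\quad(0\le t<L),\qquad n=r+66k\nu .
\end{equation}

The idea is as follows. Any accurate model must spend $66k\nu$ states on the large oscillations. By moving their poles slightly, it can add terms $t\zeta^t$ inside the unknown blocks without using more states. Over a finite horizon, these terms can cancel $\lambda^t$ almost exactly. The remaining $r$ states then have to match $X$ only outside the unknown blocks.

In the next two propositions, $\poly$ denotes a factor $(mL)^{\mathcal O(1)}$, and $k/\log(mL)$ is assumed to exceed a sufficiently large absolute constant.

\begin{proposition}\label{prop:yes}
There is an absolute rational $\gamma\in(0,1)$ such that, for a yes instance, some real system of order $n$ satisfies
\[
\|A\|^L\le2,\qquad\|B\|\|C\|\le\poly\cdot\Lambda,\qquad\|g-g(A,B,C)\|_\F\le\poly\cdot2^{-\gamma k}.
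\]
\end{proposition}

\begin{proposition}\label{prop:no}
For a no instance, every $h\in\Sigma_{n+\kappa}$ satisfies $\|g-h\|_\F\ge1/\poly$.
\end{proposition}

The three propositions are proved in Appendix~\ref{app:props}. We now combine them.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Choose the smallest prime $\ell$ with $q\ge(200ks^{K_0+1})^{\lceil1/\delta\rceil}$. By Bertrand's postulate, $n,m\le(sk)^{\mathcal O(1/\delta)}$. Since $n\le77ksq$,
\[
n^{1-\delta}\le77ks\,q^{1-\delta}\le\tfrac12qs^{-K_0}\le\kappa .
\]
For large $K_\delta$, each factor $\poly$ in Propositions~\ref{prop:yes} and~\ref{prop:no} is at most $2^{\gamma k/8}$.

Put $\rho=2^{-\gamma k/(4L)}$ and $g_t^\circ=\beta^{-6}\rho^tg_t$. Multiplication by $\rho^t$ maps each set $\Sigma_{n'}$ onto itself and scales distances by a factor in $[2^{-\gamma k/4},1]$. In the yes case, $g^\circ$ is therefore within $\beta^{-6}2^{-7\gamma k/8}$ of an order-$n$ system with $\|A\|^L\le2\cdot2^{-\gamma k/4}$ and, after rescaling, $\|B\|,\|C\|<1$. In the no case, its distance from $\Sigma_{n+\kappa}$ is at least $\beta^{-6}2^{-3\gamma k/8}$.

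Set $K_*=6K_1+3\gamma/4$ and $c_*=\gamma/(4K_*)$. Then
\[
\varepsilon=\beta^{-6}2^{-3\gamma k/4},\qquad \varepsilon^{c_*}=2^{-\gamma k/4},\qquad\varepsilon^{1-c_*}=\beta^{-6}2^{-\gamma k/2}.
\]
All required inequalities hold with room to spare. They survive rounding $g^\circ$ within $\varepsilon/4$ in norm. They also survive an arbitrarily small perturbation that makes the system controllable and observable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=c_*/4$ and suppose the estimator exists. We may assume $s$ is large. Take $k=\lceil K'\log s\rceil$, and either $L=200k$ or $L=s^{K''}$. In the first case $T\le K\log n$. In the second case $T\ge n^b$ if $K''$ is a positive integer with $K''\ge2bK_\delta$. In both cases choose $K'$ last, and large.

Compute $g^\circ$, put $N=\lfloor\varepsilon^{-2}/(100T)\rfloor$, and simulate $N$ rollouts of
\[
y_t=\sum_{i<t}g_i^\circ u_{t-1-i}+v_t .
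\]
Run the estimator on them, stopping it at its time bound. Accept if it returns a model with at most $n+n^{1-\delta}$ states whose Markov parameters are within $\varepsilon^{1-c_*}$ of $g^\circ$. Since $N=2^{\mathcal O(k)}$, this takes time polynomial in $s$. A no instance is never accepted.

For a yes instance, let $(A,B,C)$ be the system in Theorem~\ref{thm:gap}. It is covered by the guarantee, because $\|A\|^L\le3\varepsilon^{4c}\le\varepsilon^{2c}\le N^{-c}$. The Kullback--Leibler divergence between its data and the simulated data is at most
\[
\tfrac12NT\|g^\circ-g(A,B,C)\|_\F^2\le1/200 .
\]
By Pinsker's inequality, their total variation distance is at most $0.05$. Sampling with finitely many random bits adds at most $0.01$. Hence, with probability greater than $1/2$, the returned model has the allowed order and its distance from $g^\circ$ is at most
\[
\varepsilon+(nm^2T)^a\sqrt{200T}\,\varepsilon^{1-c_*/2}\le\varepsilon^{1-c_*},
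\]
where the inequality holds for large $K'$. An NP-hard problem is thus decided in randomized polynomial time with one-sided error.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For multivariable systems observed through finite rollouts, and assuming $\mathsf{NP}\neq\mathsf{RP}$, an estimator cannot combine polynomial running time, the true model order and a uniform $N^{-1/2}$ rate. For even $T$, any two of the three are attainable.

Several questions remain. The constant $c$ given by our proof is very small, and we have not determined the best exponent available to efficient order-$n$ estimators. Our instances have growing $m$ and $p$, so the lower bound does not cover a fixed number of channels. Finally, the number of states needed for the full rate is only located between $n+n^{1-\delta}$ and $5n$.

\appendix
\vspace{8mm}
\noindent\textbf{\Large Appendix}

\section{Proofs of Propositions~\ref{prop:completion}--\ref{prop:no}}\label{app:props}

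We begin with three lemmas.

\begin{lemma}\label{lem:closed}
\textsc{Closed Set} is NP-hard.
\end{lemma}

\begin{proof}
We reduce from deciding whether a graph with at least one edge has a clique of size $\omega\ge2$. Form a colored graph with vertices $(u,i)$, $1\le i\le\omega$, joining $(u,i)$ to $(u',i')$ when $i\ne i'$ and $uu'$ is an edge. It has an $\omega$-clique exactly when the original graph does, and such a clique uses each color once.

Let $M$ be one more than its number of edges. Replace each vertex by a directed cycle of length $M$. Replace each edge by a new vertex with arcs into the cycles of its two endpoints. Group the cycle vertices by color and position on the cycle, and group the edge vertices by their pair of colors. There are $j=\omega M+\binom\omega2$ groups.

A clique gives a closed set meeting each group once. Conversely, a closed set consists of whole cycles and fewer than $M$ edge vertices. Since $\binom\omega2<M$, a closed set of size $j$ has exactly $\omega$ cycles and $\binom\omega2$ edge vertices. These form a clique.
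\end{proof}

\begin{lemma}\label{lem:T}
For $q=\ell^2+\ell+1$ with $\ell$ prime, there are explicit $q\times q$ permutation matrices $\pi_1,\dots,\pi_6$ with the following property. For every Hermitian $0\preceq Y\preceq I$ there is $\theta\in[0,1]$ with
\[
\|Y-\theta I\|_\F\le1+\mathcal O\big(\max_i\|\pi_iY-Y\pi_i\|_\F\big).
\]
\end{lemma}

\begin{proof}
Let the $\pi_i$ describe the action of the six elementary generators of $SL_3(\mathbb Z)$ on the $q$ points of the projective plane over $\mathbb F_\ell$. This group has Kazhdan's property~(T)~\cite{bekka}. That is, in every unitary representation, the distance of a vector from the invariant vectors is at most an absolute constant times its largest displacement by a generator.

Apply this to conjugation on $\mathbb C^{q\times q}$. The action on points is doubly transitive, so the invariant matrices are spanned by $I$ and $J=\mathbf1\mathbf1^\tr/q$. The orthogonal projection of $Y$ onto them is $\theta(I-J)+\theta'J$ with $\theta,\theta'\in[0,1]$. This is within Frobenius distance $1$ of $\theta I$.
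\end{proof}

The next lemma is useful because it needs no bound on $E$ or $E^{-1}$.

\begin{lemma}\label{lem:schur}
Let $\mathcal M=\begin{bmatrix}H&P\\Q&E\end{bmatrix}$, where $E$ is invertible of size $n_0$. Suppose $\beta\ge1$, $\|H\|\le\beta$, and $\sigma_{n_0}(P),\sigma_{n_0}(Q)\ge1/\beta$. If $\sigma_{n_0+i+1}(\mathcal M)\le\epsilon\le1/(6\beta^3)$, then
\[
\sigma_{i+1}(H-PE^{-1}Q)\le8\beta^4\epsilon .
\]
\end{lemma}

\begin{proof}
Let $H$ have $n_1$ columns and put $S=H-PE^{-1}Q$. On a subspace of dimension at least $n_1-i$, all vectors $x=(u,v)$ satisfy $\|\mathcal Mx\|\le\epsilon\|x\|$. For such $x$, put $u'=u-Q^\dagger(Qu+Ev)$. Then $\|u-u'\|\le\beta\epsilon\|x\|$ and $Qu'+Ev=0$. Consequently
\[
Su'=Hu'+Pv,\qquad\|Su'\|\le2\beta^2\epsilon\|x\|.
\]
It follows that $\|v\|\le\beta\|Pv\|\le2\beta^3\epsilon\|x\|+\beta^2\|u'\|$. Thus $\|x\|\le2\beta^2\|u'\|+3\beta^3\epsilon\|x\|$, which gives $\|x\|\le4\beta^2\|u'\|$. The linear map $x\mapsto u'$ is therefore injective, and $\|Su'\|\le8\beta^4\epsilon\|u'\|$ on its image.
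\end{proof}

\subsection{Proof of Proposition~\ref{prop:completion}}

\textit{Construction.} Let $\mathcal A_{ba}=1$ if $a\to b$ is an arc, and $\mathcal A_{ba}=0$ otherwise. On $\mathbb C^s\otimes\mathbb C^q$ define
\[
\Gamma_0=I,\quad\Gamma_i=I_s\otimes\pi_i\ (1\le i\le6),\quad\Gamma_7=\diag(1,\dots,s)\otimes I_q,\quad\Gamma_8=\mathcal A\otimes I_q .
\]
If $S$ is closed, the coordinate subspace $\mathbb C^S\otimes\mathbb C^q$ is invariant under all nine matrices.

Fix a representative of each group. Let $\Phi_0$ map a vector in $\mathbb C^s$ to its $j$ group sums, followed by its $s-j$ coordinates at the other vertices. Both $\Phi_0$ and its inverse have entries in $\{0,\pm1\}$. Put $\Phi=\Phi_0\otimes I_q$ and $\Gamma_i'=\Phi\Gamma_i\Phi^{-1}$, so that $\|\Gamma_i'\|\le s^3$. For unknown matrices $Z_0,\dots,Z_{10}$ of size $(s-j)q\times jq$, set
\[
\mathbf\Gamma=\begin{bmatrix}I&\cdots&I\\\Gamma'_0&\cdots&\Gamma'_8\end{bmatrix},\qquad
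\mathbf G=\diag_{0\le e\le8}\begin{bmatrix}I\\Z_e\end{bmatrix},\qquad
\mathbf R=\diag_{e=9,10}\begin{bmatrix}Z_e&I\end{bmatrix},
\]
\[
W=\begin{bmatrix}I_{9\nu}&0&\mathbf G\\-\mathbf\Gamma&I_{2\nu}&0\\0&\mathbf R&0\end{bmatrix}.
\]
Block elimination reduces $W$ to $\diag(I_r,-\mathbf R\mathbf\Gamma\mathbf G)$.

The unknown blocks occupy disjoint rows and disjoint columns. Enlarge each to size $\nu\times\nu$ by appending new rows and columns that vanish outside that block. Then pad with zeros to size $m\times m$. The new unknown entries can be set to zero, and passing to a submatrix does not increase singular values. It therefore suffices to treat the unpadded matrix.

\textit{Yes instances.} Let $S$ be closed and meet each group once. Then $\Phi(\mathbb C^S\otimes\mathbb C^q)$ is the range of $\left[\begin{smallmatrix}I\\Z\end{smallmatrix}\right]$ for a $0/1$ matrix $Z$. Taking $Z_0=\dots=Z_8=Z$ and $Z_9=Z_{10}=-Z$ gives $\mathbf R\mathbf\Gamma\mathbf G=0$.

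\textit{No instances.} Suppose $\sigma_{r+\kappa+1}(W)<m^{-K_0}$. All exponents $\mathcal O(1)$ below are independent of $K_0$. Call a matrix \emph{negligible} if its Frobenius norm is at most $s^{\mathcal O(1)}\sqrt\kappa$, and recall that $\kappa\ge1$.

Multiply the last block column of $W$ by $(\mathbf G^*\mathbf G)^{-1/2}$ and the last block row by $(\mathbf R\mathbf R^*)^{-1/2}$. Both are block diagonal contractions. We may thus assume that $\mathbf G$ has orthonormal columns and $\mathbf R$ has orthonormal rows. The elimination matrices now have norm $s^{\mathcal O(1)}$. For large $K_0$ we obtain
\[
\sigma_{\kappa+1}(\mathbf R\mathbf\Gamma\mathbf G)\le s^{\mathcal O(1)}m^{-K_0}.
\]
Since $\|\mathbf R\mathbf\Gamma\mathbf G\|\le s^{\mathcal O(1)}$, the matrix $\mathbf R\mathbf\Gamma\mathbf G$ is negligible.

For $e\le8$, let $P_e$ be the orthogonal projection onto the range of $\left[\begin{smallmatrix}I\\Z_e\end{smallmatrix}\right]$. For $e=9,10$, let it project onto the kernel of $[\,Z_e\ \ I\,]$. All have rank $jq$. We have shown that
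\[
(I-P_9)P_i\quad\text{and}\quad(I-P_{10})\Gamma_i'P_i\qquad(0\le i\le8)
\]
are negligible. Projections of equal rank satisfy $\|P-P'\|_\F=\sqrt2\|(I-P')P\|_\F$. Using $\Gamma_0'=I$, we see that all differences $P_e-P_0$ are negligible. Hence so is $(I-P_0)\Gamma_i'P_0$.

Let $P$ be the orthogonal projection onto $\Phi^{-1}\operatorname{range}P_0$. Then
\[
(I-P)\Gamma_iP=(I-P)\Phi^{-1}\big[(I-P_0)\Gamma_i'P_0\big]\Phi P
\]
is negligible. For $1\le i\le7$ the matrix $\Gamma_i$ is normal, so $\|\Gamma_iP-P\Gamma_i\|_\F=\sqrt2\|(I-P)\Gamma_iP\|_\F$. The case $i=7$ shows that the off-diagonal $q\times q$ blocks of $P$ are negligible. Lemma~\ref{lem:T} applies to the diagonal blocks. We obtain $\theta_1,\dots,\theta_s\in[0,1]$ such that $P-\diag(\theta)\otimes I_q$ is negligible.

Finally use $P^2=P$, $\operatorname{Tr}P=jq$ and the case $i=8$. They show that each of
\[
\theta_a(1-\theta_a),\qquad\Big|\sum_a\theta_a-j\Big|,\qquad(1-\theta_b)\theta_a\ \text{ for an arc }a\to b
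\]
is at most $s^{\mathcal O(1)}\sqrt{\kappa/q}\le s^{\mathcal O(1)-K_0/2}$. For large $K_0$ this is below $1/(10s)$. Then $\{a:\theta_a>1/2\}$ is a closed set of size $j$, a contradiction.\qed

\subsection{Proof of Proposition~\ref{prop:yes}}

For a sequence $h$ of length $L$ and a node $z$, write $\tilde h(z)=\sum_{t<L}h_tz^{-t-1}$. Parseval's identity reads $\|h\|_\F^2=L^{-1}\sum_z\|\tilde h(z)\|_\F^2$. We need three transforms, where $\zeta$ is a node:
\begin{equation}\label{eq:dft}
\lambda^t\mapsto\frac{1-\lambda^L}{z-\lambda},\qquad
\zeta^t\mapsto\frac L\zeta\,\mathbf 1_{z=\zeta},\qquad
t\zeta^t\mapsto\frac L{\zeta-z}\quad(z\ne\zeta).
\end{equation}
Two nodes whose indices have cyclic distance $i$ are at distance between $4i/L$ and $2\pi i/L$.

\textit{Cancelling the mode $\lambda^t$.} Fix $e$, and let $\mathcal Y_e'=\{z_i:3ke+k<|i|\le3ke+2k\}$ be the middle third of $\mathcal Y_e$. Put $\mu=k/L$ and $\alpha=10^{-5}\mu$. For $\zeta\in\mathcal Y_e'$ define
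\[
f_\zeta(z)=\frac{\zeta-(1-\alpha)z}{\sqrt{1-\alpha}\,(\zeta-z)},\qquad\text{so that}\qquad
|f_\zeta(z)|^2=1+\frac{\alpha\big(1-(1-\alpha)|z|^2\big)}{(1-\alpha)|\zeta-z|^2}.
\]
Since $|\zeta-\lambda|\le(66\pi+1)\mu\le210\mu$, we have
\[
|f_\zeta(\lambda)|^2\ge1+\frac{\alpha\mu}{(210\mu)^2}\ge1+2\cdot10^{-10}.
\]
A node $z\notin\mathcal Y_e$ has $|\zeta-z|\ge4\mu$, and hence $|f_\zeta(z)|^2\le1+10^{-10}$. Thus
\[
\phi(z)=\prod_{\zeta\in\mathcal Y_e'}\frac{f_\zeta(z)}{f_\zeta(\lambda)}
\]
satisfies $\phi(\lambda)=1$ and $|\phi(z)|\le2^{-\gamma k}$ at all nodes outside $\mathcal Y_e$, for an absolute rational $\gamma\in(0,1)$.

Expand in partial fractions:
\[
\frac{\phi(z)}{z-\lambda}=\frac1{z-\lambda}+\sum_{\zeta\in\mathcal Y_e}\frac{c_\zeta}{z-\zeta},
\]
with $c_\zeta=0$ outside $\mathcal Y'_e$. If $\zeta,\zeta'\in\mathcal Y_e'$ have index distance $i$, then $|f_{\zeta'}(\zeta)|^2\le1+k^2/i^2$. For fixed $\zeta$, each $i$ occurs at most twice. The residue of $f_\zeta$ has modulus at most $2\alpha$, and $|\zeta-\lambda|\ge\mu$. Therefore
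\[
|c_\zeta|\le\prod_{i\ge1}(1+k^2/i^2)=\frac{\sinh\pi k}{\pi k}\le \exp(\pi k).
\]

Set $b_\zeta=-(1-\lambda^L)c_\zeta/L$ and consider
\[
\chi^{(e)}_t=\lambda^t+\sum_{\zeta\in\mathcal Y_e}(a_\zeta+b_\zeta t)\zeta^t .
\]
By~\eqref{eq:dft}, its transform outside $\mathcal Y_e$ is $(1-\lambda^L)\phi(z)/(z-\lambda)$, whatever the $a_\zeta$ are. Choose the unique $a_\zeta$ for which the transform vanishes on $\mathcal Y_e$. Then
\begin{equation}\label{eq:cancel}
\|\chi^{(e)}\|_\F\le L2^{-\gamma k},\qquad|a_\zeta|,|b_\zeta|\le\poly\cdot \exp(\pi k).
\end{equation}
Conjugate nodes have conjugate coefficients.

\textit{The system.} Take $Z$ with entries in $\{0,\pm1\}$ and $\operatorname{rank}W(Z)=r$. Define
\[
h_t=\lambda^tW(Z)+\sum_e\sum_{\zeta\in\mathcal Y_e}U_e(\Lambda I+a_\zeta Z_e)\big(\zeta\exp(b_\zeta Z_e/\Lambda)\big)^tV_e .
\]
This formula displays a realization of order $n$. Its state matrix is block diagonal, with blocks $\lambda I_r$ and $\zeta\exp(b_\zeta Z_e/\Lambda)$. A unitary change of basis on conjugate pairs makes the realization real. Since $\Lambda\ge2^{15k}$, the bounds on $\|A\|^L$ and $\|B\|\|C\|$ follow from~\eqref{eq:cancel}. Expanding the exponential gives
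\[
\Big\|h_t-g_t-\sum_e\chi^{(e)}_tU_eZ_eV_e\Big\|\le\poly\cdot \exp(2\pi k)/\Lambda\le\poly\cdot2^{-k}.
\]
Together with~\eqref{eq:cancel}, this proves the error bound.\qed

\subsection{Proof of Proposition~\ref{prop:no}}\label{app:sound}

Let $\mathcal X=\{z_i:33k<i\le39k\}$ and let $\mathcal X'$ be its conjugate. These sets have $6k$ elements each and are disjoint from each other and from all $\mathcal Y_e$.

\textit{Choice of $K_1$.} The inverse of the Cauchy matrix $(1/(z-\zeta))_{z\in\mathcal X,\zeta\in\mathcal Y_e}$ has entries of modulus
\[
\frac{\prod_{z'\in\mathcal X}|z'-\zeta|\prod_{\zeta'\in\mathcal Y_e}|z-\zeta'|}
{|z-\zeta|\prod_{z'\in\mathcal X\setminus\{z\}}|z-z'|\prod_{\zeta'\in\mathcal Y_e\setminus\{\zeta\}}|\zeta-\zeta'|}.
\]
After cancelling $|z-\zeta|$, the numerator has $12k-1$ factors, each at most $\min\{2,500k/L\}$. Each product in the denominator is at least
\[
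(4/L)^{6k-1}(3k-1)!\,(3k)!\ge2^{-\mathcal O(k)}(k/L)^{6k-1}.
\]
So the inverse has norm $2^{\mathcal O(k)}$, uniformly in $L$. The same holds for $\mathcal X'$. Fix $K_1\ge3$ so that all these norms are at most $\beta$.

\textit{A matrix of low rank.} Suppose $h=g(A,B,C)$ has at most $n+\kappa$ states and $\|g-h\|_\F<\tau\le1$. After a small perturbation, $A$ has no eigenvalue on the unit circle. With $B'=(I-A^L)B$, we have $\tilde h(z)=C(z-A)^{-1}B'$ at each node. For distinct nodes, the resolvent identity gives
\begin{equation}\label{eq:loewner}
C(z-A)^{-1}(z'-A)^{-1}B'=\frac{\tilde h(z')-\tilde h(z)}{z-z'} .
\end{equation}
Moreover, writing $\Lambda_z=\Lambda L/z$,
\begin{equation}\label{eq:values}
\Big\|\tilde h(z)-\frac{1-\lambda^L}{z-\lambda}X-\Lambda_z\sum_e\mathbf 1_{z\in\mathcal Y_e}U_eV_e\Big\|\le\sqrt L\,\tau .
\end{equation}

Stack the block rows
\[
C(z-A)^{-1}\quad(z\in\mathcal X),\qquad\Lambda_\zeta^{-1}U_e^\tr C(\zeta-A)^{-1}\quad(\zeta\in\mathcal Y_e,\ 0\le e\le10),
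\]
and multiply by the matrix with block columns
\[
(z'-A)^{-1}B'\quad(z'\in\mathcal X'),\qquad\Lambda_\zeta^{-1}(\zeta-A)^{-1}B'V_e^\tr\quad(\zeta\in\mathcal Y_e,\ 0\le e\le10).
\]
The product has rank at most $n+\kappa=n_0+r+\kappa$, where $n_0=66k\nu$. Let $H$ be its $\mathcal X\times\mathcal X'$ part. By~\eqref{eq:loewner} and~\eqref{eq:values},
\begin{equation}\label{eq:H}
\Big\|H_{zz'}-\frac{(1-\lambda^L)X}{(z-\lambda)(z'-\lambda)}\Big\|\le L^{3/2}\tau .
\end{equation}
The same formulas show that, up to errors $\poly/\Lambda$, the $(z,\zeta)$ and $(\zeta,z')$ blocks are
\[
P_{z\zeta}=\frac{U_e}{z-\zeta},\qquad Q_{\zeta z'}=\frac{V_e}{z'-\zeta}\qquad(\zeta\in\mathcal Y_e),
\]
and the $(\zeta,\zeta')$ blocks with $\zeta\ne\zeta'$ vanish. We have no information about the diagonal blocks $(\zeta,\zeta)$. Perturb them by at most $1/\Lambda$ to invertible matrices $E_\zeta$, and put $E=\diag(E_\zeta)$. Then
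\[
\sigma_{n_0+r+\kappa+1}\begin{bmatrix}H&P\\Q&E\end{bmatrix}\le\poly/\beta^5 .
\]

\textit{Extracting a completion.} The $U_e$ have orthogonal ranges, and so do the $V_e^\tr$. The choice of $K_1$ therefore gives $\sigma_{n_0}(P),\sigma_{n_0}(Q)\ge1/\beta$. Also $\|H\|\le\poly\le\beta$. Lemma~\ref{lem:schur} yields
\[
\sigma_{r+\kappa+1}(H-PE^{-1}Q)\le\poly/\beta .
\]
The same bound holds for any one block of this matrix, namely
\[
H_{zz'}-\sum_eU_e\Big(\sum_{\zeta\in\mathcal Y_e}\frac{E_\zeta^{-1}}{(z-\zeta)(z'-\zeta)}\Big)V_e .
\]
Multiply this block by $(z-\lambda)(z'-\lambda)/(1-\lambda^L)$, which has modulus at most $8$. By~\eqref{eq:H}, the result is within $8L^{3/2}\tau$ of $W(Z)$ for some complex $Z$. Proposition~\ref{prop:completion} now gives
\[
m^{-K_0}\le8L^{3/2}\tau+\poly/\beta .
\]
The last term is at most $m^{-K_0}/2$ by our assumption on $k$. Hence $\tau\ge m^{-K_0}L^{-3/2}/16$.\qed

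\section{Proof of Theorem~\ref{thm:five}}

Auxiliary symbols in this appendix are independent of those above. We first fit the differences $\Delta_t=g_{t+d}-g_t$, $0\le t\le d-2$. What remains is then nearly periodic and can be truncated directly.

Let $z,\zeta$ range over the $d$th roots of unity, and define
\[
\mathcal L_{z\zeta}=\frac1d\sum_{0\le i,j<d}z^{-i-1}g_{i+j}\zeta^{-j-1},\qquad f(z)=\frac1d\sum_{t=0}^{d-2}\Delta_tz^{-t-1}.
\]
The block matrix $\mathcal L$ has the same singular values as $\mathcal H$. Telescoping gives $(z-\zeta)\mathcal L_{z\zeta}=f(z)-f(\zeta)$. Let $\Omega'$ and $\Omega$ be the diagonal matrices listing the root attached to each row and each column. Then
\begin{equation}\label{eq:disp}
\Omega'\mathcal L-\mathcal L\Omega=EF,\qquad E_z=\begin{bmatrix}I_p&f(z)\end{bmatrix},\qquad F_\zeta=\begin{bmatrix}-f(\zeta)\\I_m\end{bmatrix}.
\end{equation}

\subsection{Selecting rows and columns}

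We find sets $\mathcal I,\mathcal J$ of at most $n$ scalar rows and columns such that $M=\mathcal L_{\mathcal I\mathcal J}$ is invertible and every entry of
\[
S=\mathcal L-\mathcal L_{:\mathcal J}M^{-1}\mathcal L_{\mathcal I:}
\]
has modulus at most $2(n+1)\eta$. This is the maximal-volume argument of~\cite{goreinov}.

Start with empty sets. If an entry is too large, append its row and column. The new submatrix $M'$ has $|\det M'|>2(n+1)\eta|\det M|$. If $M'$ has size $n+1$, then $\sigma_{n+1}(M')\le\eta$, so some entry of its inverse has modulus at least $1/((n+1)\eta)$. By Cramer's rule, some $n\times n$ submatrix of $M'$ has determinant larger than $2|\det M|$ in modulus. Keep that submatrix. There are at most $n\log_2(2+\|\mathcal H\|/\eta)$ such exchanges.

Put
\[
R=M^{-1}\mathcal L_{\mathcal I:},\qquad\Theta=M^{-1}E_{\mathcal I},\qquad\tilde E=E-\mathcal L_{:\mathcal J}\Theta,\qquad\tilde F=F-F_{\mathcal J}R .
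\]
From~\eqref{eq:disp}, $\Omega'S-S\Omega=E\tilde F-\mathcal L_{:\mathcal J}(\Omega_{\mathcal J}R-R\Omega)$. The rows $\mathcal I$ of $S$ vanish, so
\begin{equation}\label{eq:gen}
\Omega_{\mathcal J}R-R\Omega=\Theta\tilde F,\qquad\Omega'S-S\Omega=\tilde E\tilde F .
\end{equation}
In particular, $\|\tilde E\tilde F\|_\F\le\eta_1:=4(n+1)d\sqrt{mp}\,\eta$. Let $\Gamma=(\tilde F\tilde F^*+\alpha I)^{1/2}$ with $\alpha=\eta_1^2/(1+\|\tilde E\|_\F^2)$. Then
\begin{equation}\label{eq:bal}
\|\Gamma^{-1}\tilde F\|\le1,\qquad\|\tilde E\Gamma\|_\F^2\le2\eta_1^2 .
\end{equation}

\subsection{Fitting the differences}

Split $F_{\mathcal J}$ into its first $p$ rows $F^{(1)}$ and last $m$ rows $F^{(2)}$. Split any $\xi\in\mathbb C^{(p+m)\times m}$ likewise into $\xi^{(1)}$ and $\xi^{(2)}$. Call a pair $(Y,\xi)$ \emph{admissible at} $\zeta$ if
\[
(\Omega_{\mathcal J}-\zeta)Y=\Theta\xi,\qquad F^{(2)}Y+\xi^{(2)}=I_m .
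\]
By~\eqref{eq:gen}, $(R_\zeta,\tilde F_\zeta)$ is admissible. By~\eqref{eq:disp}, every admissible pair satisfies
\begin{equation}\label{eq:adm}
\tilde E_\zeta\xi=E_\zeta(\xi+F_{\mathcal J}Y)=f(\zeta)+\xi^{(1)}+F^{(1)}Y .
\end{equation}
The matrix $\left[\begin{smallmatrix}\Omega_{\mathcal J}-\zeta\\F^{(2)}\end{smallmatrix}\right]$ has full column rank, since the columns of $F^{(2)}$ attached to $\zeta$ are distinct unit vectors. Solvability for $Y$ thus imposes at most $m$ linear conditions on each column of $\xi$. So there is a $p$-dimensional subspace $\mathcal N_\zeta\subset\mathbb C^{p+m}$ such that changing the columns of $\tilde F_\zeta$ by vectors of $\mathcal N_\zeta$ preserves solvability. Let $O_\zeta$ have $m$ orthonormal rows and kernel $\Gamma^{-1}\mathcal N_\zeta$.

Draw a standard complex Gaussian matrix $\Xi$ of size $(p+m)\times m$, and put
\[
\xi_\zeta=\Gamma\Xi(O_\zeta\Xi)^{-1}O_\zeta\Gamma^{-1}\tilde F_\zeta .
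\]
This is the projection of $\tilde F_\zeta$ onto the range of $\Gamma\Xi$ along $\mathcal N_\zeta$. It therefore belongs to an admissible pair $(Y_\zeta,\xi_\zeta)$.

For a standard complex Gaussian $m\times m$ matrix, $m\sigma_m^2$ is exponentially distributed with mean one~\cite{edelman}. A union bound and Markov's inequality show that, with probability at least $1/2$,
\begin{equation}\label{eq:event}
\max_\zeta\|(O_\zeta\Xi)^{-1}\|^2\le4md,\qquad\|\Xi\|_\F^2\le4m(m+p).
\end{equation}
On this event,~\eqref{eq:bal} gives $\sum_\zeta\|\tilde E_\zeta\xi_\zeta\|_\F^2\le32dm^2(m+p)\eta_1^2$.

Almost surely, the range of $\Gamma\Xi$ is that of $\left[\begin{smallmatrix}\Psi\\I\end{smallmatrix}\right]$ for some $\Psi$, so $\xi^{(1)}_\zeta=\Psi\xi^{(2)}_\zeta$. Define
\[
\Theta_\Psi=\Theta\begin{bmatrix}\Psi\\I\end{bmatrix},\qquad A_0=\Omega_{\mathcal J}+\Theta_\Psi F^{(2)},\qquad C_0=\Psi F^{(2)}-F^{(1)} .
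\]
Admissibility and~\eqref{eq:adm} become
\[
(A_0-\zeta)Y_\zeta=\Theta_\Psi,\qquad f(\zeta)=C_0Y_\zeta-\Psi+\tilde E_\zeta\xi_\zeta .
\]
Multiply by $\zeta^{t+1}$ and sum over $\zeta$. For $0\le t\le d-2$ the constant terms disappear. With $B_0=\sum_\zeta\zeta Y_\zeta$, we obtain
\[
\Delta_t=C_0A_0^tB_0+\sum_\zeta\zeta^{t+1}\tilde E_\zeta\xi_\zeta .
\]
By Parseval's identity, $(C_0A_0^tB_0)_t$ is within $\eta_2:=6dm\sqrt{m+p}\,\eta_1$ of $\Delta$. The algorithm computes $A_0$ and $C_0$ and finds a matrix at least as good as $B_0$ by least squares. Taking real parts gives a real system $(A_1,B_1,C_1)$ with at most $2n$ states and no larger error.

\subsection{The periodic remainder}

Rescale $A_1$ slightly so that $A_1^d-I$ is invertible and the error is at most $2\eta_2$. Put
\[
h_t=C_1A_1^t(A_1^d-I)^{-1}B_1,\qquad\text{so that}\qquad h_{t+d}-h_t=C_1A_1^tB_1 .
\]
Let $h'_t=\sum_\zeta D_\zeta\zeta^t$ be the $d$-periodic sequence that agrees with $g-h$ for $t<d$. Then $\|g-h-h'\|_\F\le2\eta_2$.

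The singular values of the Hankel matrix of $h'$ are those of the matrices $dD_\zeta$. The Hankel matrix of $h$ has rank at most $2n$. By Weyl's inequality, at most $3n$ of these singular values exceed $\eta_3:=\eta+2\sqrt d\,\eta_2$. Discard the others. This respects conjugation and gives a real sequence $h''\in\Sigma_{3n}$ with
\[
\|h'-h''\|_\F^2\le2d\cdot dm\,(\eta_3/d)^2=2m\eta_3^2 .
\]
Thus $h+h''\in\Sigma_{5n}$, and its distance from $g$ is at most $2\eta_2+\sqrt{2m}\,\eta_3=\mathcal O(nd^{5/2}(m+p)^3\eta)$.

Finally, polynomially many bits suffice. The linear algebra can be done exactly in the field generated by the $4d$th roots of unity. Up to a constant factor, the bounds~\eqref{eq:event} tolerate inverse-polynomial changes of $\Xi$, and the condition number of $\Gamma$ is at most exponential in a polynomial of the input length. So $\Gamma\Xi$ may be sampled to polynomial precision while keeping the success probability above $1/3$. One of any $2n+1$ distinct positive rescalings of $A_1$ makes $A_1^d-I$ invertible. The final truncation may use any cutoff between $\eta_3$ and $2\eta_3$, so approximate singular value decompositions suffice. Rounding the output matrices then changes the error by at most $\eta$.\qed

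\end{document}
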